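# Projecting Cut Polytopes onto Boolean Optimization Polytopes Takes Θ(2ⁿ) Nodes in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchheim and Rinaldi showed that the polytope of a Boolean optimization problem with $n$ variables and $m$ binary operators is a projection of a face of a cut polytope with $O(n+m)$ edges. We determine the worst-case cost of dropping the face from this statement. Every such polytope is an affine image of the whole cut polytope on $2^n$ nodes, and some instances with $O(n)$ operators, shared subfunctions being counted once, need $\Omega(2^n)$ nodes. Suitable instances give the same bound for any fixed approximation factor, measured from the mean over all assignments. An exponential lower bound already holds for a trivially solvable cubic instance in which only one product is used as an operand.

For systems of parity terms on three variables, the best approximation factor attainable by projecting a cut polytope of polynomial size is $\sqrt n$, up to a factor $O(\sqrt{\log n})$. In terms of optimization, these bounds concern reductions to maximum cut whose edge weights depend affinely on the objective coefficients, where the latter range over all real numbers.

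*Key words:* Boolean optimization, cut polytope, projection, quadratization, Grothendieck's inequality

*AMS subject classifications:* 90C57, 90C09, 52B12

## 1. Introduction

Reductions of nonlinear zero-one problems to the quadratic case usually introduce auxiliary variables and then force them to take their intended values. In the objective function this is done by penalty terms. Polyhedrally, it means passing to a face. Buchheim and Rinaldi [5] carried this out for arbitrary Boolean functions built from $m$ binary operators on $n$ variables. For a quadratic instance, their polytope is isomorphic to a whole cut polytope. For a general instance, it is a projection of a face of a cut polytope with at most $n+12m$ edges.

In this paper, we ask whether the face can be avoided. A projection of a whole cut polytope would turn an unconstrained problem into an unconstrained maximum cut problem, without equations or penalties. It would also transfer approximation guarantees such as that of [6], which need not survive the restriction to a face. Such a projection always exists, and $2^n$ nodes suffice. The question is how far this number can be reduced.

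We begin with a cubic instance whose nonlinear terms are $a\wedge b$, $a\wedge x_i$ and $(a\wedge b)\wedge x_i$. It is solved by trying the four values of $(a,b)$, and a face of a cut polytope on $n+2$ nodes models it. We show that without a face it needs $2^{\Omega(n)}$ nodes. If either of the two families of products with $x_i$ is deleted, a linear number of nodes is enough.

For general Boolean functions, we obtain the exact order of growth. There are instances with $O(n)$ operators that need $\Omega(2^n)$ nodes, so that in the worst case only a constant factor can be saved over one node per truth assignment. Such instances exist for every fixed approximation factor. Finally, we let the factor grow. For parity terms on three variables, a projection from $N$ nodes loses a factor $\Omega(\sqrt{n/\log N})$, while $O(n^2)$ nodes give a factor $O(\sqrt n)$.

Our question is related to the quadratization of pseudo-Boolean functions, which goes back to Rosenberg [15]. Anthony *et al.* [2] show that $\Theta(2^{n/2})$ auxiliary variables are needed in the worst case when the quadratic function may depend arbitrarily on the given real-valued function. In that setting, all instances with $O(n)$ operators need only $O(n)$ auxiliary variables. Maksimenko [13] represents a wide class of combinatorial polytopes as projections of faces of cut polytopes. We know of no earlier bounds for the version without faces. Lower bounds for semidefinite formulations [12] bear on it for hard instances, by way of [6], but they cannot apply to our cubic instance, which has a linear programming formulation of linear size.

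Our tools come from a different area. The upper bound uses the measurement of Bernstein and Vazirani [3]. Grothendieck's inequality was applied to bounded quadratic polynomials by Aaronson *et al.* [1]. The lower bounds follow the pattern of those for two-query locally decodable codes [9, 4], including the removal of heavily used coordinates [8], and one estimate is adapted from König and Terhal [11]. For codes, error tolerance is what allows the heavily used coordinates to be removed. A projection has no error tolerance, and the main work below is to obtain a substitute from the shape of the polytope.

## 2. The Problem

An *instance* is a family $f=(f_s)_{s\in K}$ of Boolean functions, built from $n$ variables by binary operators. For weights $w\in\mathbb R^K$, it defines the problem

$$\operatorname{opt}(w)=\min_{x\in\{0,1\}^n}\ \sum_{s\in K}w_sf_s(x).$$

We write $m$ for the number of operators, counting a repeated subfunction once. This is the number of non-basic variables in the model of [5].

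The polytope $P$ of [5] is the convex hull of the $2^n$ vectors that list the values of all variables and subfunctions. We work with

$$Q=\operatorname{conv}\{f(x)\mid x\in\{0,1\}^n\}\subset\mathbb R^K .$$

A *projection* of a polytope is its image under any affine map. Since $Q$ is a projection of $P$, lower bounds for $Q$ carry over to $P$, however the terms are nested. Conversely, $P$ is the polytope $Q$ of the instance in which all variables and subfunctions are terms.

Let $\mathcal C(G)$ denote the cut polytope of a graph $G$, and let $\bar f=2^{-n}\sum_xf(x)$. For $D\ge1$, a *$D$-model on $N$ nodes* is a projection $R$ of $\mathcal C(G)$, for some graph $G$ with $N$ nodes, such that

$$Q\subseteq R\subseteq \bar f+D(Q-\bar f). \tag{1}$$

In particular, a $1$-model represents $Q$ exactly. Neither the graph nor the map has to be efficiently computable.

This definition has a direct meaning for optimization. Put $\operatorname{val}(w)=\min_{v\in R}w^\top v$. By comparing support functions, (1) is equivalent to

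$$w^\top\bar f-\operatorname{opt}(w)\ \le\ w^\top\bar f-\operatorname{val}(w)\ \le\ D\,\bigl(w^\top\bar f-\operatorname{opt}(w)\bigr)\quad\text{for all }w\in\mathbb R^K. \tag{2}$$

Here $\operatorname{val}(w)$ is an offset plus the minimum weight of a cut of $G$, where the offset and the real edge weights are linear in $w$. Conversely, any such linear assignment satisfying (2) gives a $D$-model by transposition. Affine assignments are no more powerful: replace $w$ by $\lambda w$ in (2), divide by $\lambda$, and let $\lambda\to\infty$ to see that the linear parts satisfy (2) as well.

**Example 2.1.** If every term contains at most one operator, there is a $1$-model on $n+1$ nodes. This is Lemma 4.1 of [5], which extends [7].

**Example 2.2.** Suppose that $Q$ is a projection of a face of $\mathcal C(G)$. Penalizing the slack of an inequality defining this face by a large multiple of $\|w\|_1$ gives an exact reduction. It is linear in $w$ on each orthant, but not on $\mathbb R^K$. For bounded $w$, a fixed penalty works. Our lower bounds therefore do not apply to weights of prescribed signs or of bounded size.

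## 3. Cut Polytopes and Quadratic Functions

Since $\mathcal C(G)$ is a projection of $\mathcal C(K_N)$, we may assume that $G$ is complete. We describe a cut by $y\in\{\pm1\}^N$, so that the variable of the edge $uv$ is $(1-y_uy_v)/2$. The affine functions of the edge variables are then the functions

$$h(y)=h(0)+y^\top Ay,\qquad A\text{ symmetric with zero diagonal}.$$

We call them *cut functions* and evaluate them on all of $\mathbb R^N$. A projection of $\mathcal C(K_N)$ has the form $R=\operatorname{conv}\{q(y)\mid y\in\{\pm1\}^N\}$, where the coordinates of $q$ are cut functions. Moreover,

$$q(y)\in R\quad\text{for all }y\in[-1,1]^N, \tag{3}$$

because $q(y)$ is the expected value of $q$ at independent random signs with means $y_u$.

**Proposition 3.1.** *Every instance on $n$ variables has a $1$-model on $2^n$ nodes.*

*Proof:* Index the nodes by $u\in\{0,1\}^n$. For $x\in\{0,1\}^n$ and a sign vector $y$, put

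$$\lambda_x(y)=\Bigl(2^{-n}\sum_u(-1)^{x^\top u}y_u\Bigr)^2. \tag{4}$$

After replacing each $y_u^2$ by $1$, this is a cut function. The numbers $\lambda_x(y)$ are nonnegative and sum to one by Parseval's identity. Hence $q(y)=\sum_x\lambda_x(y)f(x)$ lies in $Q$. For $y_u=(-1)^{x^\top u}$ we obtain $q(y)=f(x)$. □

For the lower bounds, we need to measure how strongly a cut function depends on each node. Given a probability vector $\mu$ on the nodes, let $\|y\|_\mu^2=\sum_u\mu(u)y_u^2$. We call a cut function *$(L,\mu)$-bounded* if its matrix satisfies

$$|y^\top Az|\le L\,\|y\|_\mu\|z\|_\mu\quad\text{for all }y,z\in\mathbb R^N.$$

For a node set $H$, the vector $y_H$ agrees with $y$ on $H$ and vanishes elsewhere.

We use Grothendieck's theorem in the following form [14, Theorem 2.1]. If $|y^\top Az|\le\gamma$ for all $y,z\in[-1,1]^N$, then there are probability vectors $\mu',\mu''$ such that $|y^\top Az|\le2\gamma\|y\|_{\mu'}\|z\|_{\mu''}$ for all $y,z$.

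**Lemma 3.2.** *Let $h$ be a cut function and $H$ a set of nodes.*

*(a) If $|h|\le1$ on $[-1,1]^N$, then $h$ is $(8,\mu)$-bounded for some $\mu$.*

*(b) If $h$ is $(8,\mu)$-bounded, then $|h(y)-h(y-y_H)|\le16\sqrt{\mu(H)}$ for all $y\in[-1,1]^N$.*

*(c) If $h$ is $(8,\mu)$-bounded and $\mu\le\Lambda\nu$ outside $H$ for a probability vector $\nu$, then $y\mapsto h(y-y_H)$ is $(8\Lambda,\nu)$-bounded.*

*Proof:* The identity $y^\top Az=h(\frac{y+z}2)-h(\frac{y-z}2)$ allows us to take $\gamma=2$. Then (a) holds with $\mu=(\mu'+\mu'')/2$. The difference in (b) equals $y_H^\top A(2y-y_H)$, where $\|y_H\|_\mu\le\sqrt{\mu(H)}$ and $\|2y-y_H\|_\mu\le2$. Part (c) follows from $\|y-y_H\|_\mu^2\le\Lambda\|y\|_\nu^2$. □

By a *code* we mean a nonempty set $C\subseteq\{\pm1\}^\ell$ with $C=-C$. For $0<\eta<1$, let

$$p_C(\eta)=\max_{c\in C}\ \frac{|\{c'\in C\mid c^\top c'>\eta\ell\}|}{|C|}.$$

Expectations over $c\in C$ and $i\in\{1,\dots,\ell\}$ are always uniform. The next lemma says that functions bounded with respect to one common $\mu$ cannot reproduce the words of a well-separated code unless $N$ is large. The computation is that of [11, Section III], adapted to our setting.

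**Lemma 3.3.** *Let $h_1,\dots,h_\ell$ be $(L,\mu)$-bounded cut functions on $N$ nodes, and let $y^c\in[-1,1]^N$ for each word $c$ of a code $C$. Then, for $0<\eta<1$,*

$$\mathbb E_i\mathbb E_c\ c_i\,h_i(y^c)\ \le\ L\sqrt{\eta+N\,p_C(\eta)} .$$

*Proof:* The matrix $A_i$ of $h_i$ vanishes in all rows and columns with $\mu(u)=0$. On the remaining nodes, put $\psi_c(u)=\sqrt{\mu(u)}\,y^c_u$ and $M_i(u,v)=A_i(u,v)/(L\sqrt{\mu(u)\mu(v)})$. Then $\|\psi_c\|_2\le1$, and $M_i$ has operator norm at most one. As $\mathbb E_c\,c_i=0$, the constant terms cancel and

$$\mathbb E_c\ c_i\,h_i(y^c)=L\ \mathbb E_c\ c_i\,\psi_c^\top M_i\psi_c. \tag{5}$$

Let $\rho=\mathbb E_c\,\psi_c\psi_c^\top$, so that $\operatorname{tr}\rho\le1$. Negative powers of $\rho$ are taken on its range, which contains every $\psi_c$. Define

$$B_i=\mathbb E_c\ c_i\,\rho^{-1/4}\psi_c\psi_c^\top\rho^{-1/4}.$$

The expectation on the right of (5) is the Frobenius inner product of $B_i$ and $\rho^{1/4}M_i\rho^{1/4}$. It is at most $\|B_i\|_F$, since

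$$\|\rho^{1/4}M_i\rho^{1/4}\|_F^2=\operatorname{tr}(\rho^{1/2}M_i\rho^{1/2}M_i)\le\|M_i\rho^{1/2}\|_F^2\le1 .$$

Writing $g(c,c')=\psi_c^\top\rho^{-1/2}\psi_{c'}$, we have

$$\mathbb E_i\|B_i\|_F^2=\mathbb E_{c,c'}\ \frac{c^\top c'}{\ell}\,g(c,c')^2 .$$

Since $\mathbb E_{c,c'}\,g(c,c')^2=\operatorname{tr}\rho\le1$, the pairs with $c^\top c'\le\eta\ell$ contribute at most $\eta$. For the other pairs, use $g(c,c')^2\le\psi_c^\top\rho^{-1}\psi_c$. They contribute at most

$$p_C(\eta)\ \mathbb E_c\,\psi_c^\top\rho^{-1}\psi_c=p_C(\eta)\operatorname{rank}\rho\le N\,p_C(\eta).$$

The claim follows from $\mathbb E_i\|B_i\|_F\le(\mathbb E_i\|B_i\|_F^2)^{1/2}$. □

## 4. Lower Bounds for Projections of Cut Polytopes

We first prove a lower bound for an auxiliary polytope, and then obtain that polytope as a projection of $Q$ for suitable instances. The last subsection treats large approximation factors by a separate argument.

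### 4.1. The Auxiliary Polytope

For a code $C\subseteq\{\pm1\}^\ell$, let $Z_t(C)$ be the convex hull of all $t\times\ell$ matrices in which one row belongs to $C$ and the other rows vanish. A vertex thus selects one of $t$ cases and displays a codeword in the corresponding row. Every $v\in Z_t(C)$ satisfies $\sum_j\max_i|v_{ji}|\le1$.

Suppose that a projection $R$ of $\mathcal C(K_N)$ satisfies $Z_t(C)\subseteq R\subseteq D\,Z_t(C)$. Divide its coordinate functions by $D$ and call them $h_{ji}$. By (3),

$$\sum_{j=1}^t|h_{j\,i_j}(y)|\le1\quad\text{for all }y\in[-1,1]^N\text{ and all }i_1,\dots,i_t. \tag{6}$$

Moreover, every vertex of $Z_t(C)$ is a convex combination of images of cuts. For each $j$ and each $c\in C$, we can therefore fix $y^{j,c}\in\{\pm1\}^N$ with

$$\mathbb E_i\ c_i\,h_{ji}(y^{j,c})\ge1/D. \tag{7}$$

For odd $t\ge3$, define

$$\alpha_t=2^{1-t}\binom{t-1}{(t-1)/2},\qquad D_t=\frac{t}{1/2+1/\alpha_t}.$$

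Then $D_3=6/5$, and $D_t=\Theta(\sqrt t)$ by Stirling's formula.

**Lemma 4.1.** *Let $t\ge3$ be odd and $1\le D<D_t$. There is $\eta\in(0,1)$, depending only on $t$ and $D$, with the following property. If $C$ is a code and a projection $R$ of $\mathcal C(K_N)$ satisfies $Z_t(C)\subseteq R\subseteq D\,Z_t(C)$, then*

$$N\ge\eta/p_C(\eta).$$

The proof picks one coordinate function from each row. If $N$ is small, each of them must draw its correlation with the codeword from nodes that hardly affect the others. These node sets can be assigned independently. A majority vote on the remaining nodes then makes all $t$ functions large at once, in conflict with (6).

*Proof:* Put $\Delta=1/D-1/D_t$. Choose $L\ge1$ so large that $\delta=16\sqrt{t/L}$ satisfies $(t+2)\delta\le\Delta/2$, and set

$$\eta=\frac12\Bigl(\frac{\Delta}{16Lt}\Bigr)^2,\qquad \xi=\sqrt{\eta+N\,p_C(\eta)} .$$

By (6) and Lemma 3.2(a), each $h_{ji}$ is $(8,\mu_{ji})$-bounded for some $\mu_{ji}$.

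Choose $i_1,\dots,i_t$ independently and uniformly. Write $h_j$, $A_j$ and $\mu_j$ for the function, matrix and probability vector with index $(j,i_j)$. Define

$$\sigma_j=\sum_{j'\ne j}\mu_{j'},\qquad H_j=\{u\mid\mu_j(u)>L\,\sigma_j(u)\}.$$

The sets $H_1,\dots,H_t$ are disjoint because $L\ge1$. Let $H_0$ consist of the remaining nodes. For distinct $j,j'\ge1$, we have $\mu_j(H_{j'})\le\sigma_{j'}(H_{j'})\le1/L$. Lemma 3.2(b) therefore gives

$$|h_j(y)-h_j(y_{H_0}+y_{H_j})|\le\delta\quad\text{for all }y\in[-1,1]^N. \tag{8}$$

We measure the contribution of $H_j$ by

$$\beta_j=2\,\mathbb E_c\ c_{i_j}\,(y^{j,c}_{H_j})^\top A_j\,y^{j,c}_{H_0},\qquad
\gamma_j=\mathbb E_c\ c_{i_j}\,(y^{j,c}_{H_j})^\top A_j\,y^{j,c}_{H_j}.$$

We first claim that, on average over $i_1,\dots,i_t$,

$$\mathbb E(\beta_j+\gamma_j)\ge1/D-8Lt\,\xi-2\delta. \tag{9}$$

Let $g_j(y)=h_j(y-y_{H_j})$. By Lemma 3.2(c), this function is $(8Lt,\sigma_j/(t-1))$-bounded. Fix all indices other than $i_j$. As $i_j$ varies, both $h_j$ and $H_j$ change, but $\sigma_j$ does not. Lemma 3.3 thus applies to the resulting $\ell$ functions and yields

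$$\mathbb E_{i_j}\mathbb E_c\ c_{i_j}\,g_j(y^{j,c})\le8Lt\,\xi .$$

The same average with $h_j$ in place of $g_j$ is at least $1/D$, by (7). Finally, apply (8) to $y$ and to $y-y_{H_j}$. It shows that $h_j(y)-g_j(y)$ differs by at most $2\delta$ from

$$h_j(y_{H_0}+y_{H_j})-h_j(y_{H_0})=2\,y_{H_j}^\top A_jy_{H_0}+y_{H_j}^\top A_jy_{H_j}.$$

This proves (9).

Next we claim that, for every choice of $i_1,\dots,i_t$,

$$\sum_{j=1}^t(\beta_j+\gamma_j)\le(1+t\delta)\,\frac t{D_t}. \tag{10}$$

Put $\kappa=1+t\delta$. If $z_0,\dots,z_t\in[-1,1]^N$ are supported on $H_0,\dots,H_t$, respectively, then (6) and (8), applied to their sum, give

$$\sum_{j=1}^t|h_j(z_0+z_j)|\le\kappa. \tag{11}$$

Choose words $c^1,\dots,c^t\in C$ and signs $\varepsilon_1,\dots,\varepsilon_t$ independently and uniformly. Define $z_0$ on $H_0$ by the majority vote

$$z_0(u)=\operatorname{sign}\sum_{j=1}^t\varepsilon_j\,y^{j,c^j}_u .$$

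Given the words, the $t$ summands are independent uniform signs, and $\alpha_t$ is the probability that a specified $t-1$ of them sum to zero. Averaging over the signs only, we get

$$\mathbb E_\varepsilon\,z_0=0,\qquad \mathbb E_\varepsilon\,\varepsilon_jz_0=\alpha_t\,y^{j,c^j}_{H_0}.$$

Now let $z_j=\varepsilon_j\,y^{j,c^j}_{H_j}$ and $z_j'=y^{j,-c^j}_{H_j}$, and let $s_j$ be entry $i_j$ of $c^j$. Expanding $h_j$ and averaging over both signs and words, we find

$$\begin{aligned}
\mathbb E\ s_j\bigl(h_j(z_0+z_j)-h_j(z_0-z_j)\bigr)&=2\alpha_t\beta_j,\\
\mathbb E\ s_j\bigl(h_j(z_0+z_j)-h_j(z_0+z_j')\bigr)&=\alpha_t\beta_j+2\gamma_j .
\end{aligned}$$

In the second line, the term containing both $z_j'$ and $z_0$ has mean zero, and the symmetry $C=-C$ gives $\mathbb E\,s_j\,(z_j')^\top A_jz_j'=-\gamma_j$.

By (11), the left hand sides of each line sum over $j$ to at most $2\kappa$. Hence $\sum_j\beta_j\le\kappa/\alpha_t$ and $\sum_j(\alpha_t\beta_j/2+\gamma_j)\le\kappa$. Adding $1-\alpha_t/2$ times the first inequality to the second gives $\sum_j(\beta_j+\gamma_j)\le\kappa(1/2+1/\alpha_t)$, which is (10).

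Combining (9) and (10) and using $D_t>1$, we obtain

$$8Lt\,\xi\ \ge\ \Delta-(t+2)\delta\ \ge\ \Delta/2.$$

Thus $\xi^2\ge2\eta$, that is, $N\,p_C(\eta)\ge\eta$. □

### 4.2. Cubic Case

Three cases can be distinguished with two variables and their product. This is enough to leave the situation of Example 2.1.

**Theorem 4.2.** *Consider the instance on the $n=k+2$ variables $a,b,x_1,\dots,x_k$ with the terms*

$$a,\qquad a\wedge b,\qquad x_i,\qquad a\wedge x_i,\qquad (a\wedge b)\wedge x_i\qquad(i=1,\dots,k). \tag{12}$$

*For every fixed $1\le D<6/5$, each $D$-model of this instance has $2^{\Omega(n)}$ nodes.*

*Proof:* Under any assignment, one of the numbers

$$e_1=1-a,\qquad e_2=a-ab,\qquad e_3=ab$$

equals one and the other two vanish. The entries $v_{ji}=e_j(1-2x_i)$ are affine combinations of the terms (12). They define an affine map that sends $Q$ onto $Z_3(C)$, for $C=\{\pm1\}^k$, and sends $\bar f$ to $0$. The image of a $D$-model therefore satisfies the hypothesis of Lemma 4.1 with $t=3$. Hoeffding's inequality gives $p_C(\eta)\le\exp(-\eta^2k/2)$, so $N\ge\eta\exp(\eta^2k/2)$. □

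The constant in this exponent is very small, and we have not tried to improve it.

**Example 4.1.** With a face, the instance (12) is easy to model. Treat $d=a\wedge b$ as a new basic variable and add the terms $a\wedge d$ and $b\wedge d$. The resulting instance is quadratic, so its polytope is isomorphic to a cut polytope on $n+2$ nodes. Rosenberg's inequality $ab-2ad-2bd+3d\ge0$ is valid for it and is tight exactly when $d=ab$. Setting this one inequality to equality thus saves an exponential number of nodes.

**Example 4.2.** Both families of products with $x_i$ are needed in Theorem 4.2. Without the terms $(a\wedge b)\wedge x_i$, the instance is quadratic. Without the terms $a\wedge x_i$, it is still cubic, but it has a $1$-model on $2n$ nodes.

To see this, use the coordinates $e_1,e_2,e_3$, together with $v_i=(1-ab)(1-2x_i)$ and $v_i'=ab(1-2x_i)$. They identify $Q$ with the polytope

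$$e\ge0,\qquad e_1+e_2+e_3=1,\qquad |v_i|\le e_1+e_2,\qquad |v_i'|\le e_3 .$$

Take four nodes with signs $y_{00},y_{01},y_{10},y_{11}$, and two further nodes with signs $z_{i0},z_{i1}$ for each $i$. With the functions (4) on the first four nodes, set $e_1=\lambda_{00}$, $e_2=\lambda_{01}$, $e_3=\lambda_{10}+\lambda_{11}$ and

$$v_i=\tfrac14\sum_{s=0}^1z_{is}(y_{0s}+y_{1s}),\qquad v_i'=\tfrac14\sum_{s=0}^1z_{is}(y_{0s}-y_{1s}).$$

For every cut, $e_1+e_2=\frac14\sum_s|y_{0s}+y_{1s}|$ and $e_3=\frac14\sum_s|y_{0s}-y_{1s}|$, so all constraints hold. Each vertex is attained by choosing $y$ as in Proposition 3.1 and $z_{is}=(1-2x_i)\,y_{0s}$.

### 4.3. General Case

With arbitrary nesting, the terms can compute an error-correcting code. This closes the gap to Proposition 3.1 up to a constant factor.

We use the following result of Spielman [16]. There is a constant $\delta_0>0$ such that, for every $k$, some map $\{0,1\}^k\to\{0,1\}^{k'}$ with $k'=O(k)$ is computed by $O(k)$ binary operators and sends distinct inputs to words at distance at least $\delta_0k'$. Lengths between those constructed in [16] are obtained by fixing surplus inputs to zero.

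**Theorem 4.3.** *For every $D\ge1$ there is a constant $\Gamma$ such that, for all sufficiently large $n$, some instance with $n$ variables and at most $\Gamma n$ operators has no $D$-model on fewer than $2^n/\Gamma$ nodes. The instance can be chosen without exclusive disjunctions and equivalences.*

*Proof:* Choose an odd $t\ge3$ with $D_t>D$, and take $\eta$ from Lemma 4.1. Let $s=\lceil\log_2t\rceil$ and $k=n-s-1$. All implied constants below depend only on $D$.

Append $k'$ zeros to each word of Spielman's code. In $\pm1$ notation, the normalized inner product of two distinct words then lies in $[0,1-\delta_0]$. Choose $r$ with $(1-\delta_0)^r\le\eta/2$. Independently for $i=1,\dots,\ell$, let $g_i(x)$ be the sum modulo two of $r$ independent, uniformly chosen positions of the encoding of $x$.

For $x\ne x'$, the signs $(-1)^{g_i(x)+g_i(x')}$ are independent and have mean in $[0,\eta/2]$. By Hoeffding's inequality, the condition

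$$\Bigl|\sum_{i=1}^\ell(-1)^{g_i(x)+g_i(x')}\Bigr|\le\eta\ell \tag{13}$$

fails with probability at most $2\exp(-\eta^2\ell/8)$. There are fewer than $4^k$ pairs. For a suitable $\ell=O(k)$, we can therefore fix $g_1,\dots,g_\ell$ so that (13) holds for all $x\ne x'$.

Using one more variable $x_0$, let $C$ consist of the vectors $\bigl((-1)^{x_0+g_i(x)}\bigr)_{i\le\ell}$. Then $C=-C$. By (13), the $2^{k+1}$ vectors are distinct, and any two of them have inner product at most $\eta\ell$. Hence $p_C(\eta)=2^{-k-1}$.

Choose $t$ distinct assignments of the remaining $s$ variables, and let $e_1,\dots,e_t$ be their indicator functions. Our instance has the terms

$$e_j\qquad\text{and}\qquad e_j\wedge\bigl(x_0\oplus g_i(x)\bigr)\qquad(j\le t,\ i\le\ell).$$

All terms share one encoder, so they use $O(n)$ operators in total. Consider the linear map

$$v_{ji}=e_j-2\bigl(e_j\wedge(x_0\oplus g_i(x))\bigr).$$

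The truth assignments are mapped to all vertices of $Z_t(C)$ and, when every $e_j$ vanishes, to $0\in Z_t(C)$. Thus $Q$ is mapped onto $Z_t(C)$. Averaging over $x_0$ shows that $\bar f$ is mapped to $0$. By Lemma 4.1, every $D$-model has at least

$$\eta\,2^{k+1}=\eta\,2^{-s}\,2^n$$

nodes. Finally, each exclusive disjunction or equivalence can be replaced by three other operators as in [5], which does not change $Q$. □

**Corollary 4.4.** *For every instance on $n$ variables, the polytope $P$ is a projection of a cut polytope on $2^n$ nodes. For some instances with $O(n)$ operators, every cut polytope that projects onto $P$ has $\Omega(2^n)$ nodes.*

*Proof:* Apply Proposition 3.1 with all variables and subfunctions as terms. For the lower bound, compose a projection onto $P$ with the projection from $P$ onto $Q$, and use Theorem 4.3 with $D=1$. □

### 4.4. Large Approximation Factors

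So far, $D$ was fixed. We now ask which factor can be reached with few nodes. Let $k$ be a power of two, split $n=3k$ variables into three groups of size $k$, and take the $k^3$ terms

$$x_a\oplus x'_b\oplus x''_d\qquad(a,b,d=1,\dots,k). \tag{14}$$

**Theorem 4.5.** *Every $D$-model of (14) on $N$ nodes satisfies*

$$D\ \ge\ \frac1{100}\sqrt{\frac{k}{\ln(2N)}} .$$

*On the other hand, there is a $\sqrt{2k}$-model on $k^2+k$ nodes.*

*Proof:* In $\pm1$ notation, $Q$ becomes

$$T=\operatorname{conv}\{x\otimes x'\otimes x''\mid x,x',x''\in\{\pm1\}^k\},$$

and $\bar f$ becomes $0$. Let $W$ be a $k\times k$ Hadamard matrix. The formula

$$v_{ji}=k^{-2}\,(Wx)_j\,(Wx')_j\,x''_i$$

defines a linear map on tensors. Since $\|Wx\|_2=\|Wx'\|_2=k$, the image of $T$ satisfies $\sum_j\max_i|v_{ji}|\le1$. For $C=\{\pm1\}^k$, this inequality describes $Z_k(C)$. Taking $x=x'$ to be a row of $W$ produces all vertices of $Z_k(C)$. A $D$-model therefore gives functions $h_{ji}$ and points $y^{j,c}$ satisfying (6) and (7), with $t=\ell=k$.

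With this many rows, one probability vector nearly serves a whole row. Let $\omega$ consist of independent uniform indices $i_1,\dots,i_k$ and signs $\varepsilon_1,\dots,\varepsilon_k$. By (6) and Lemma 3.2(a), the function $h_\omega=\sum_j\varepsilon_jh_{j\,i_j}$ is $(8,\mu_\omega)$-bounded for some $\mu_\omega$. Set

$$\mu=\mathbb E\,\mu_\omega,\qquad \mu_{ji}=\mathbb E[\mu_\omega\mid i_j=i].$$

Since $h_{ji}=\mathbb E[\varepsilon_jh_\omega\mid i_j=i]$, the Cauchy–Schwarz inequality shows that $h_{ji}$ is $(8,\mu_{ji})$-bounded.

Given $\omega$, draw a node $U$ according to $\mu_\omega$. As the indices are independent, their mutual informations with $U$ satisfy

$$\sum_jI(U;i_j)\le I(U;i_1,\dots,i_k)\le\ln N .$$

Fix $j$ with $I(U;i_j)\le(\ln N)/k$. We can write

$$I(U;i_j)=\mathbb E_i\sum_{u:\,\mu(u)>0}\Bigl(\mu_{ji}(u)\ln\frac{\mu_{ji}(u)}{\mu(u)}-\mu_{ji}(u)+\mu(u)\Bigr).$$

Every summand is nonnegative. On $H_i=\{u\mid\mu_{ji}(u)>\mathrm e^2\mu(u)\}$, it is at least $\mu_{ji}(u)$. As $\mu_{ji}$ vanishes wherever $\mu$ does, we obtain $\mathbb E_i\,\mu_{ji}(H_i)\le(\ln N)/k$.

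Put $g_i(y)=h_{ji}(y-y_{H_i})$. By (7) and Lemma 3.2(b),

$$\frac1D\le16\sqrt{\frac{\ln N}k}+\mathbb E_i\mathbb E_c\ c_i\,g_i(y^{j,c}).$$

All $g_i$ are $(8\mathrm e^2,\mu)$-bounded by Lemma 3.2(c). By (5), the last term is thus at most

$$\frac{8\mathrm e^2}k\ \mathbb E_c\Bigl\|\sum_ic_iM_i\Bigr\|,$$

where the symmetric matrices $M_i$ have order at most $N$ and operator norm at most one. For such matrices and independent uniform signs $c_i$, the matrix Khintchine inequality [18, Theorem 4.1.1] bounds this expectation by $\sqrt{2k\ln(2N)}$. The lower bound follows from $16+8\sqrt2\,\mathrm e^2<100$.

For the upper bound, let

$$R=\operatorname{conv}\{x\otimes Y\mid x\in\{\pm1\}^k,\ Y\in\{\pm1\}^{k\times k}\}.$$

This is an affine image of $\mathcal C(K_{k,k^2})$, and it contains $T$. Fix a weight tensor $w$ and a sign vector $x$. Let $B$ be the matrix with entries $B_{bd}=\sum_aw_{abd}x_a$ and rows $B_b$. Khintchine's inequality [17] states that $\mathbb E|z^\top x''|\ge\|z\|_2/\sqrt2$ for uniform signs $x''$. Hence

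$$\max_Y\sum_{b,d}B_{bd}Y_{bd}\le\sqrt k\sum_b\|B_b\|_2\le\sqrt{2k}\ \mathbb E_{x''}\|Bx''\|_1\le\sqrt{2k}\,\max_{x',x''}\,(x')^\top Bx''.$$

Maximizing over $x$ and comparing support functions gives $R\subseteq\sqrt{2k}\,T$. □

For graphs of polynomial size, the best factor for (14) therefore lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$. Khot and Naor [10] reach the factor $O(\sqrt{n/\log n})$ for such parity systems in randomized polynomial time. A model of polynomial size cannot improve on this order, even if its maximum cut problem is solved exactly.

## 5. Conclusion

The face in the reduction of Buchheim and Rinaldi can always be removed, but for some instances with $O(n)$ operators this increases the number of nodes from $O(n)$ to $\Theta(2^n)$. An exponential increase occurs already with a single product used as an operand.

Example 4.2 shows that some cubic instances do have small exact models, and we have not characterized these instances. Also open are the correct exponent in Theorem 4.2 and the factor $\sqrt{\log n}$ between the two bounds of Theorem 4.5.
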